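\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\FP}{\mathrm{FP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Large deviations of frame potentials of\\ determinantal point processes on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how unlikely it is that a determinantal point process on the sphere yields a frame that is far from tight, and what such a frame looks like. For the spherical ensemble on $\bS^2$ and the harmonic ensemble on $\bS^d$, $d\ge2$, we compute the exponential decay rate of the probability that the frame potential of the $n$ points exceeds $tn^2$, for every $t\in(1/(d+1),1)$. For the harmonic ensemble we also find explicitly the limiting density in an arbitrary quadratic external field, and we show that, given this rare event, the points are asymptotically distributed symmetrically about one axis.
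\end{abstract}

\section{Introduction}

Let $d\ge2$ and $m=d+1$, and let $\sigma$ be the uniform probability measure on the unit sphere $\bS^d\subset\R^m$. The normalized frame operator and the frame potential of $x_1,\dots,x_n\in\bS^d$ are
\[
S_n=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad \FP=\sum_{i,j=1}^n\langle x_i,x_j\rangle^2=n^2\|S_n\|_\cF^2 ,
\]
where $\|\cdot\|_\cF$ is the Frobenius norm. One has $n^2/m\le\FP\le n^2$. The lower bound is attained exactly by the \textit{finite unit norm tight frames} (FUNTFs), that is, when $S_n=I/m$; see Benedetto and Fickus~\cite{BF}.

Hirao~\cite{H} studied $\bE(\FP)$ for three \textit{determinantal point processes} (DPPs): the spherical ensemble, the harmonic ensemble and jittered sampling. On average, all three approach FUNTFs faster than independent uniform points do. We ask about the opposite event. How rarely does $\FP\ge tn^2$ occur for a fixed $t>1/m$, and how does it occur? The value of $\FP$ does not determine the spectrum of $S_n$. The points could gather near an axis, near a hyperplane, or in a pattern with no rotational symmetry, and these possibilities must be compared.

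To state the answer, write $s_+=\max(s,0)$ and
\[
r(t)=\frac{1+\sqrt{d(mt-1)}}{m},\qquad\text{so that}\qquad r(t)^2+\frac{(1-r(t))^2}{d}=t .
\]
Define $\lambda_{\rm sp}$ and $\lambda_d$ on $[0,\infty)$ by $\lambda_{\rm sp}(0)=\lambda_d(0)=0$, $\lambda_d'(0)=1/m$ and
\begin{align}
\lambda_{\rm sp}'(\theta)&=\frac13+\frac{8\theta}{15}\Big(1-\Big(1-\frac1{2\theta}\Big)_+^{5/2}\Big),\label{eq:lsp}\\
\lambda_d''(\theta)&=\frac d4\int_0^1u\,\Big[\min\Big\{(1-u)\Big(1+\frac{\theta u}2\Big)^2,\ 1-\frac{\theta^2u^2}4\Big\}\Big]_+^{\frac{d-1}2}\,du.\label{eq:ld}
\end{align}
The three processes are defined in Section~\ref{sect:dpp}.

\begin{thm}\label{thm:1}
Let $1/m<t<1$.
\begin{itemize}
\item[(i)] For the $n$-point spherical ensemble on $\bS^2$,
\[
\lim_{n\to\infty}\frac1{n^2}\log\bP(\FP\ge tn^2)=-\max_{\theta\ge0}\big(\theta r(t)-\lambda_{\rm sp}(\theta)\big).
\]
The maximum equals $\frac58(t-\frac13)$ when $t\le\frac{11}{25}$.
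\item[(ii)] For the harmonic ensemble of degree $L$ on $\bS^d$, $d\ge2$, with $n=\dim\cP_L(\bS^d)$ points,
\[
\lim_{L\to\infty}\frac1{Ln}\log\bP(\FP\ge tn^2)=-\max_{\theta\ge0}\big(\theta r(t)-\lambda_d(\theta)\big).
\]
\item[(iii)] For jittered sampling on $\bS^d$, $\bP(\FP\ge tn^2)=0$ for all large $n$.
\end{itemize}
\end{thm}

Part (iii) is elementary and is included for comparison. Part (ii) rests on an exact solution of the harmonic ensemble in a quadratic external field. For a real symmetric matrix $A$, put $q_A(x)=\langle Ax,x\rangle$ and $B=a_1I-A$, where $a_1$ is the largest eigenvalue of $A$. For $\alpha,\beta\ge0$ let
\[
h(\alpha,\beta)=\begin{cases}1+\frac12(\beta-\alpha),&\alpha+\beta\le2,\\[2pt] \sqrt{(2-\alpha)_+\,\beta},&\alpha+\beta>2.\end{cases}
\]
With $\omega_d$ denoting the volume of the unit ball of $\R^d$, define for $x\in\bS^d$
\begin{gather*}
K_A(x)=\big\{\xi\in x^\perp \ \big|\ \langle\xi,y\rangle\le h(q_B(x),q_B(y))\text{ for all unit }y\in x^\perp\big\},\\
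\varrho_A(x)=\vol_d(K_A(x))/\omega_d .
\end{gather*}

\begin{thm}\label{thm:2}
Let $\{x_i\}_{i=1}^n$ be the harmonic ensemble of degree $L$ on $\bS^d$, with $d\ge2$ fixed and $L\to\infty$.
\begin{itemize}
\item[(i)] For every real symmetric $A$, the function $\varrho_A$ is a probability density with respect to $\sigma$. If the ensemble is reweighted by $\exp(L\sum_iq_A(x_i))$, its one-point function divided by $n$ converges to $\varrho_A$ in $L^1(\sigma)$.
\item[(ii)] $S_n$ satisfies a large deviation principle with speed $Ln$. The rate function is the Legendre transform of
\[
\Lambda(A)=\int_0^1\!\int_{\bS^d}q_A\,\varrho_{sA}\,d\sigma\,ds .
\]
\item[(iii)] Let $1/m<t<1$, let $\theta>0$ solve $\lambda_d'(\theta)=r(t)$, and condition on $\FP\ge tn^2$. Then, in probability, the largest eigenvalue of $S_n$ tends to $r(t)$ and the other $d$ eigenvalues tend to $(1-r(t))/d$. If $e$ is a top unit eigenvector of $S_n$, then for every continuous $f$,
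\[
\frac1n\sum_{i=1}^nf(x_i)-\int f\,\varrho_{\theta ee^T}\,d\sigma\longrightarrow0\quad\text{in probability.}
\]
\end{itemize}
\end{thm}

\begin{rem}
\begin{enumerate}
\item[(i)] For independent uniform points the speed is $n$, by Cram\'er's theorem. The speeds above are $n^2$ and $Ln\asymp n^{1+1/d}$. The function $\lambda_d$ is a polynomial of degree $d+1$ on $[0,1]$; for example, $\lambda_2(\theta)=\frac\theta3+\frac{\theta^2}{15}+\frac{2\theta^3}{315}$ there. For $\theta\ge2$ one has $\lambda_d'(\theta)=1-\frac d{m\theta}$. The density in Theorem~\ref{thm:2}~(iii) vanishes exactly where $\langle x,e\rangle^2\le1-2/\theta$, so a vacant band opens when $t$ passes $\frac{d+4}{4(d+1)}$.

\item[(ii)] Typical fluctuations of linear statistics of these ensembles are treated by Levi et al.~\cite{LMO}. Large deviation principles for the empirical measures are known from Hardy~\cite{Ha} and Berman~\cite{Be}; see also Bloom and Levenberg~\cite{BL}. The existence of a weak limit in Theorem~\ref{thm:2}~(i) belongs to the general theory of Berman et al.~\cite{BBW}. These works describe the rates and limits by infinite-dimensional variational problems, which for the harmonic ensemble are of Monge--Amp\`ere type. Our contribution is to solve the problems that the frame potential poses. As far as we know, this had been done only for the circle, $d=1$, where the model is that of Gross and Witten~\cite{GW} and Wadia~\cite{W}; see Johansson~\cite{J}.

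\item[(iii)] Two ideas below have earlier counterparts. Unweighted equilibrium densities of real convex sets are volumes of convex bodies, and are governed by families of ellipses; see Bedford and Taylor~\cite{BT} and Burns et al.~\cite{BLMR}. For independent points on $\bS^2$, the comparison of spectra is the axial symmetry problem for the Maier--Saupe model of liquid crystals, solved in \cite{FS,LZZ,ZWFW}. Identity (\ref{eq:ward}) is an analogue of the moment identity used in that subject. We do not treat non-quadratic fields, and we prove no analogue of Theorem~\ref{thm:2}~(iii) for the spherical ensemble.
\end{enumerate}
\end{rem}

\section{DPPs on the Sphere}\label{sect:dpp}

We recall some standard facts; see Hough et al.~\cite{HKPV}. Let $V$ be an $n$-dimensional complex space of bounded functions on $\bS^d$, with orthonormal basis $\varphi_1,\dots,\varphi_n$ in $L^2(\sigma)$. The DPP of $V$ has joint density $|\det(\varphi_j(x_i))|^2/n!$, and its one-point function is
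\begin{equation}\label{eq:christoffel}
\rho(x)=\sum_j|\varphi_j(x)|^2=\max_{0\ne F\in V}\frac{|F(x)|^2}{\int|F|^2d\sigma}.
\end{equation}
If $\Pi$ is the orthogonal projection onto $V$ and $f$ is real and bounded, then
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_if(x_i)\Big)=\|(1-\Pi)f\Pi\|_{\rm HS}^2 .
\end{equation}
For a positive continuous weight $W$,
\[
D_V(W):=\det\Big(\int\varphi_j\overline{\varphi_k}\,W\,d\sigma\Big)=\bE\prod_iW(x_i),
\]
and reweighting by $\prod_iW(x_i)$ gives the DPP of $W^{1/2}V$. In particular, the derivative of $\log D_V(W_\varepsilon)$ along a smooth family of weights is the integral of $\partial_\varepsilon\log W_\varepsilon$ against the reweighted one-point function.

The \textit{spherical ensemble} is the DPP on $\bS^2$ with joint density proportional to $\prod_{i<j}\|x_i-x_j\|^2$. By~\cite{Ha}, its empirical measure satisfies a large deviation principle in the weak topology, with speed $n^2$ and rate function
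\begin{equation}\label{eq:energy}
\mathcal E(\mu)-\mathcal E(\sigma),\qquad \mathcal E(\mu)=\iint\log\frac1{\|x-y\|}\,d\mu(x)\,d\mu(y).
\end{equation}
The energy $\mathcal E$ is strictly convex on probability measures of finite energy.

The \textit{harmonic ensemble} of degree $L$ is the DPP of the space $\cP_L=\cP_L(\bS^d)$ of restrictions of polynomials of degree at most $L$. If $|\bS^d|$ is the area of the sphere, then
\begin{equation}\label{eq:weyl}
n=\binom{d+L}d+\binom{d+L-1}d\sim\frac{2L^d}{d!}=\Big(\frac L{2\pi}\Big)^d|\bS^d|\,\omega_d .
\end{equation}
We write $\bP_A$ for its law reweighted by $\exp(L\sum_iq_A(x_i))$, and $\rho_{L,A}$ for the one-point function under $\bP_A$.

\textit{Jittered sampling} takes one uniform point, independently, from each cell of a partition of $\bS^d$ into $n$ cells of equal area and diameter at most $c\,n^{-1/d}$. The constant $c$ does not depend on $n$.

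\section{Proofs of Theorems~\ref{thm:1} and \ref{thm:2}}

\subsection{Proof of Theorem~\ref{thm:1}}

Both (i) and (ii) reduce to one inequality. Let $N=n^2$ in case (i) and $N=Ln$ in case (ii). Suppose that
\[
\Lambda(A)=\lim N^{-1}\log\bE\exp\big(N\tr(AS_n)\big)
\]
exists and is differentiable on the space of symmetric matrices. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $S_n$ then satisfies a large deviation principle with speed $N$, whose rate function is the Legendre transform $\Lambda^*$. The function $\Lambda$ is invariant under orthogonal conjugation, and $\Lambda(A+sI)=\Lambda(A)+s$. For $A=\diag(a_1,\dots,a_m)$ we may therefore write
\[
\nabla\Lambda(A)=I/m+\diag(g_1,\dots,g_m),\qquad \sum_ig_i=0 .
\]
Put $\lambda(\theta)=\Lambda(\theta e_1e_1^T)$, where $e_1,\dots,e_m$ is the standard basis. Then $\lambda'(0)=1/m$.

\begin{lem}\label{lem:reduce}
In this setting, suppose that $\lambda'$ increases strictly to $1$ on $[0,\infty)$, and that
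\begin{equation}\label{eq:key}
g_1\sum_ia_i^2\ \ge\ a_1\sum_ia_ig_i
\end{equation}
whenever $\sum_ia_i=0$, $a_1>a_2\ge\dots\ge a_m$ and $a_2>a_m$. Let $\theta$ solve $\lambda'(\theta)=r(t)$. Then
\[
\lim N^{-1}\log\bP(\FP\ge tn^2)=-J,\qquad J=\theta r(t)-\lambda(\theta).
\]
If (\ref{eq:key}) is always strict, the minimizers of $\Lambda^*$ on $\{\|\Sigma\|_\cF^2\ge t\}$ are exactly the matrices $\Sigma_e=\nabla\Lambda(\theta ee^T)$ with $e\in\bS^d$.
\end{lem}

\begin{proof}
Let $P=e_1e_1^T-I/m$, so that $\|P\|_\cF^2=d/m$. We first show that
\begin{equation}\label{eq:prolate}
\Lambda(A)\le\Lambda(\theta P)\qquad\text{if }\tr A=0\text{ and }\|A\|_\cF=\|\theta P\|_\cF .
\end{equation}
We may take $A$ diagonal with decreasing entries. If $a_2=a_m$, then $A=\theta P$. Otherwise, let $A(s)$ be $A+sP$ rescaled to have the norm of $A$. For $s>0$ the matrix $A(s)$ satisfies the conditions for (\ref{eq:key}). The derivative $\frac d{ds}\Lambda(A(s))$ is a positive multiple of the left side minus the right side of (\ref{eq:key}) at $A(s)$. Since $A(s)\to\theta P$ as $s\to\infty$, (\ref{eq:prolate}) follows. If (\ref{eq:key}) is always strict, equality holds only for conjugates of $\theta P$.

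We have $\Lambda^*(\Sigma)=\infty$ unless $\tr\Sigma=1$. If $\tr\Sigma=1$ and $\|\Sigma\|_\cF^2\ge t$, let $A$ be the positive multiple of $\Sigma-I/m$ with norm $\|\theta P\|_\cF$. Then
\[
\Lambda^*(\Sigma)\ge\tr(A\Sigma)-\Lambda(A)\ge\theta\sqrt{\tfrac dm\big(t-\tfrac1m\big)}-\Lambda(\theta P)=J .
\]
By symmetry, $\Sigma_e$ has eigenvalues $r(t)$ and $(1-r(t))/d$, the latter $d$ times. Thus $\|\Sigma_e\|_\cF^2=t$ and $\Lambda^*(\Sigma_e)=J$. In the strict case the last display shows that there is no other minimizer.

The upper bound on the probability follows. For the lower bound, note that for $\theta'>\theta$ the matrix $\nabla\Lambda(\theta'e_1e_1^T)$ lies in the open set $\{\|\Sigma\|_\cF^2>t\}$. Its rate $\theta'\lambda'(\theta')-\lambda(\theta')$ tends to $J$ as $\theta'\downarrow\theta$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:1}~(i).}
By (\ref{eq:energy}) and Varadhan's lemma,
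\[
\Lambda(A)=\max_\mu\Big(\int q_A\,d\mu-\mathcal E(\mu)+\mathcal E(\sigma)\Big).
\]
The maximizer $\mu_A$ is unique, so $\Lambda$ is differentiable with gradient $\int xx^Td\mu_A$.

Let $A$ be diagonal and traceless, and write $q=q_A$, so that $-\Delta q=6q$ on $\bS^2$. The functional
\begin{equation}\label{eq:obstacle}
\int\big(\tfrac12\|\nabla w\|^2+(1+6q)w\big)\,d\sigma
\end{equation}
is coercive on nonnegative $w\in H^1(\bS^2)$. Its minimizer is unique, because two minimizers differ by a constant, and adding a nonzero constant changes the value. By the regularity theory of the obstacle problem \cite[Chapter IV]{KS}, the minimizer $w$ belongs to $W^{2,p}$ for all finite $p$, and
\begin{equation}\label{eq:compl}
\rho:=1+6q-\Delta w\ge0,\qquad \rho=0\ \text{ on }\ \Omega:=\{w>0\}.
\end{equation}
Thus $\rho$ is a probability density. Its logarithmic potential $U$ satisfies $-2\Delta U=\rho-1$, so $q-2U=-w+\text{const}$. This function is maximal on $\{w=0\}$, which carries $\rho$. By concavity of the maximized functional, $\mu_A=\rho\,\sigma$. The same conclusion holds for any nonnegative $w\in W^{2,p}$, $p>2$, that satisfies (\ref{eq:compl}).

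First let $q=\theta(z^2-\frac13)$, where $z=\langle x,e_1\rangle$ is uniform on $[-1,1]$ under $\sigma$. For $0\le\theta\le\frac12$, take $w=0$ and $z_0=0$. For $\theta>\frac12$, put $z_0=(1-\frac1{2\theta})^{1/2}$. Let $w=0$ for $|z|\ge z_0$, and let $(1-z^2)w'(z)=2\theta z(z^2-z_0^2)$ for $|z|<z_0$. Then $w\ge0$, and (\ref{eq:compl}) holds with $\rho=(1-2\theta+6\theta z^2)\mathbf 1_{|z|\ge z_0}$. Hence
\[
\lambda'(\theta)=\int_{z_0}^1z^2(1-2\theta+6\theta z^2)\,dz=\frac13+\frac{8\theta}{15}(1-z_0^5),
\]
which is (\ref{eq:lsp}). For $\theta\ge\frac12$ this equals $\frac13+\frac4{15}\big(z_0^3+z_0+\frac1{1+z_0}\big)$, so $\lambda'$ increases strictly to $1$.

It remains to prove (\ref{eq:key}) for $a_1>a_2>a_3$. From here until the proof of part (iii), subscripts on $x$ denote coordinates. By uniqueness, $w$ is even in each coordinate. Put
\[
\partial_{ij}=x_i\partial_j-x_j\partial_i,\qquad u_{ij}=\frac{\partial_{ij}w}{12(a_i-a_j)} .
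\]
The function $u_{ij}$ is continuous, belongs to $H^1$, and vanishes off $\Omega$ because $\nabla w=0$ there. So $u_{ij}\in H_0^1(\Omega)$. Differentiating (\ref{eq:compl}) gives $-\Delta u_{ij}=x_ix_j$ in $\Omega$, and hence
\begin{equation}\label{eq:Dij}
E_{ij}:=\int x_ix_ju_{ij}\,d\sigma=\int\|\nabla u_{ij}\|^2d\sigma=\max_{u\in H^1_0(\Omega)}\int\big(2x_ix_ju-\|\nabla u\|^2\big)d\sigma .
\end{equation}
Since $x_i^2-x_j^2=\partial_{ij}(x_ix_j)$, integration by parts yields
\begin{equation}\label{eq:slope}
g_i-g_j=\frac45(a_i-a_j)+6\int(x_i^2-x_j^2)w\,d\sigma=\Big(\frac45-72E_{ij}\Big)(a_i-a_j).
\end{equation}

We show that $E_{23}\ge E_{12}$ by polarization (see Baernstein~\cite{Ba}). Let $u$ be even in each coordinate. Define $u^\#(x)$ to be the larger of $u(x_1,x_2,x_3)$ and $u(x_3,x_2,x_1)$ if $|x_3|>|x_1|$, and the smaller otherwise. In each octant this is the usual polarization. It preserves the order of functions, the integral and the Dirichlet integral, and $\int u^\#v^\#d\sigma\ge\int uv\,d\sigma$.

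Because $(-q)^\#=-q$, replacing $w$ by $w^\#$ does not increase (\ref{eq:obstacle}). Hence $w^\#=w$ and $\mathbf 1_\Omega^\#=\mathbf 1_\Omega$. The function $|u_{12}|$ is even in each coordinate, and vanishes off $\Omega$ and on $\{x_1x_2=0\}$. Therefore $|u_{12}|^\#$ vanishes off $\Omega$ and on $\{x_2x_3=0\}$. It follows that
\[
u=\operatorname{sgn}(x_2x_3)\,|u_{12}|^\#
\]
lies in $H_0^1(\Omega)$ and has Dirichlet integral $E_{12}$. Since $|x_1x_2|^\#=|x_2x_3|$, we have $\int x_2x_3u\,d\sigma\ge E_{12}$. Now (\ref{eq:Dij}) gives $E_{23}\ge E_{12}$.

By (\ref{eq:slope}),
\[
(g_1,g_2,g_3)=\Big(\frac45-72E_{23}\Big)(a_1,a_2,a_3)+\kappa\Big(\frac23,-\frac13,-\frac13\Big),\qquad \kappa=72(E_{23}-E_{12})(a_1-a_2)\ge0 .
\]
The left side minus the right side of (\ref{eq:key}) is therefore $\kappa(\frac23\sum_ia_i^2-a_1^2)=\kappa(a_2-a_3)^2/3\ge0$, and Lemma~\ref{lem:reduce} applies. Finally, $t\le\frac{11}{25}$ corresponds to $\theta\le\frac12$, where $J=\frac{15}{16}(r(t)-\frac13)^2=\frac58(t-\frac13)$.\qed

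\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:1}~(ii).}
We first show that $\varrho_A$ has total mass one. We then bound $\rho_{L,A}/n$ asymptotically from below by $\varrho_A$, which forces convergence. Finally we verify the hypotheses of Lemma~\ref{lem:reduce}.

\begin{lem}\label{lem:body}
The support function of $K_A(x)$ at a unit vector $y\in x^\perp$ is $h(q_B(x),q_B(y))$, and $\varrho_A(x)$ is continuous in $(A,x)$. If $q_B(x)<2$, the interior of $K_A(x)$ in $x^\perp$ consists of the $\xi$ for which there are $\tau>0$ and $s\in\R$ with
\begin{equation}\label{eq:adm}
q_C(x)+q_{C^{-1}}(\xi+sx)<2,\qquad C=B+\tau I .
\end{equation}
\end{lem}

\begin{proof}
Write $\alpha=q_B(x)$ and $\beta=q_B(y)$. If $\alpha\ge2$, then $h=0$ and $K_A(x)=\{0\}$. Let $\alpha<2$. The set defined by (\ref{eq:adm}) is open, and it is convex because $(C,\eta)\mapsto q_{C^{-1}}(\eta)$ is jointly convex. For fixed $\tau<2-\alpha$, the admissible $\xi$ form the orthogonal projection of an ellipsoid, with support function $\sqrt{(2-\alpha-\tau)(\beta+\tau)}$ at $y$. The supremum over $\tau$ is $h(\alpha,\beta)$. Continuity of $\varrho$ follows from that of $h$.
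\end{proof}

Let $A=\diag(a_1,\dots,a_m)$ with $a_1>a_j$ for all $j\ge2$. Put $b_j=a_1-a_j$ and $B'=\diag(b_2,\dots,b_m)$, and write $x'=(x_2,\dots,x_m)$. We define a measure $\nu=\nu_1+\nu_2$ on pairs $(x,v)$ with $x\in\bS^d$ and $v\perp x$.
\begin{itemize}
\item The measure $\nu_1$ lives on orthonormal pairs. With respect to their invariant probability measure, its density is
\[
\frac d2\,\det\big((1-H)I+B_\perp\big)\,\mathbf 1_{H<1},\qquad H=\frac{q_B(x)+q_B(v)}2,
\]
where $B_\perp$ is the compression of $B$ to $\{x,v\}^\perp$.
\item Choose $(x',v')$ so that $(B'^{1/2}x',B'^{1/2}v')$ is uniform on the sphere of radius $\sqrt2$ in $\R^{2d}$. Restrict to the event that both eigenvalues of the Gram matrix of $x',v'$ are less than $1$. Set $x_1=\pm(1-\|x'\|^2)^{1/2}$ with a fair sign, and $v_1=-\langle x',v'\rangle/x_1$. Then $\nu_2$ is $d/2$ times the resulting subprobability measure.
\end{itemize}
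Both measures are invariant under a circle action. For $\nu_1$ it is
\[
(x,v)\mapsto(x\cos\phi+v\sin\phi,\ v\cos\phi-x\sin\phi).
\]
For $\nu_2$ it is the same rotation of $(x',v')$, with the sign of $x_1$ kept fixed. In both cases $dx/d\phi=v$ along an orbit, and for every $i$, including $i=1$,
\begin{equation}\label{eq:orbit}
x_i^2=\mu_i+\re(c_ie^{2\ii\phi}),\qquad x_iv_i=-\im(c_ie^{2\ii\phi}),\qquad |c_i|\le\mu_i,
\end{equation}
with $\mu_i$ and $c_i$ independent of $\phi$.

\begin{lem}\label{lem:var}
The measure $\nu$ is nonzero. Let $A_\varepsilon$ be a smooth path of symmetric matrices with $A_0=A$, and let $\dot B$ be the derivative of $B_\varepsilon$ at $0$. Then, for continuous $f$,
\begin{equation}\label{eq:firstvar}
\frac d{d\varepsilon}\Big|_{\varepsilon=0}\int f\varrho_{A_\varepsilon}\,d\sigma=\int f(x)\big(q_{\dot B}(v)-q_{\dot B}(x)\big)\,d\nu(x,v).
\end{equation}
\end{lem}

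\begin{proof}
The path $B_\varepsilon$ is smooth near $0$ because $a_1$ is simple. Fix $x$ with $\alpha=q_B(x)<2$, write $\beta=q_B(y)$, and let $S$ be the surface area measure of $K_A(x)$ on the unit sphere of $x^\perp$. Aleksandrov's variation formula \cite[Lemma 7.5.3]{S} gives
\[
\dot\varrho(x)=\frac1{\omega_d}\int\dot h\,dS .
\]
Since $h^2\le(2-\alpha)(\beta+2)$, the mass of $S$ is $O((2-\alpha)^{(d-1)/2})$, while $\dot h=O((2-\alpha)^{-1/2})$. The same bounds hold for small $\varepsilon$. So $\varrho_{A_\varepsilon}(x)$ is Lipschitz in $\varepsilon$, uniformly in $x$, and we may differentiate under the integral.

The sets $\{\alpha=2\}$ and $\{x_1=0\}$ are $\sigma$-null, and points with $\alpha>2$ contribute nothing. For $\alpha<2$ the support function is $C^{1,1}$ on the unit sphere, so $S$ is absolutely continuous. Hence, for almost every $x$, the set $\{y\mid\alpha+\beta=2\}$ is $S$-null. Two regions remain.

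Where $\alpha+\beta<2$, the homogeneous support function is $(1-\frac\alpha2)\|y\|+q_B(y)/(2\|y\|)$. At a unit vector $y$, its Hessian on $\{x,y\}^\perp$ is $(1-\frac{\alpha+\beta}2)I+B_\perp$. The determinant of this matrix is the density of $S$ with respect to spherical Lebesgue measure, whose mass is $d\omega_d$. As $\dot h=\frac12(q_{\dot B}(y)-q_{\dot B}(x))$, this region gives the $\nu_1$ part of (\ref{eq:firstvar}), with $v=y$.

Where $\alpha+\beta>2$, the support function is that of the image $E$ of the unit ball under $\sqrt{2-\alpha}\,B_x^{1/2}$. Here $B_x$ is the compression of $B$ to $x^\perp$, and $\det B_x=x_1^2\det B'$. Put $v=y\sqrt{(2-\alpha)/\beta}$. The region becomes $\|v\|<1$, and
\[
\frac{\dot h}h=\frac{q_{\dot B}(v)-q_{\dot B}(x)}{2(2-\alpha)} .
\]
For the ellipsoid $E$, the cone measure $h\,dS/(d\vol E)$ is the law of the direction of $B_x^{-1/2}\zeta$, with $\zeta$ uniform on the unit sphere. Under this law $B'^{1/2}v'$ is uniform on the sphere of radius $\sqrt{2-\alpha}$ in $\R^d$. The contribution to $\dot\varrho(x)$ is therefore
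\[
\frac d2\,(2-\alpha)^{\frac d2-1}\,|x_1|\sqrt{\det B'}\ \bE\Big[\big(q_{\dot B}(v)-q_{\dot B}(x)\big)\mathbf 1_{\|v\|<1}\Big].
\]
Let $X=B'^{1/2}x'$. Then $\alpha=\|X\|^2$, and $|x_1|\sqrt{\det B'}\,d\sigma=dX/|\bS^d|$ on each hemisphere. The $X$-marginal of the uniform law on the sphere of radius $\sqrt2$ in $\R^{2d}$ has density $2|\bS^d|^{-1}(2-\|X\|^2)^{d/2-1}$ on $\{\|X\|^2<2\}$. Finally,
\[
x_1^2(1-\|v\|^2)=(1-\|x'\|^2)(1-\|v'\|^2)-\langle x',v'\rangle^2,
\]
so the conditions $\|x'\|<1$ and $\|v\|<1$ amount to the condition on the Gram matrix. This gives the $\nu_2$ part. The computation also shows that $\nu\ne0$, since $S\ne0$ for $x$ near $e_1$.
\end{proof}

\begin{lem}\label{lem:conv}
For every symmetric $A$, we have $\int\varrho_A\,d\sigma=1$ and $\rho_{L,A}/n\to\varrho_A$ in $L^1(\sigma)$.
\end{lem}

\begin{proof}
Suppose first that $a_1$ is simple. Apply Lemma~\ref{lem:var} with $f=1$ and $A_\varepsilon=(1+\varepsilon)A$. A quarter turn exchanges $q_B(x)$ and $q_B(v)$, so the derivative is zero. Thus $\int\varrho_{sA}\,d\sigma$ is constant for $s>0$. It equals $1$ because $\varrho_0=1$. By continuity this holds for all $A$.

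Since $\rho_{L,A}/n$ also has mass one, Scheff\'e's argument reduces the lemma to the pointwise bound
\begin{equation}\label{eq:liminf}
\liminf_{L\to\infty}\rho_{L,A}(p)/n\ge\varrho_A(p),\qquad p\in\bS^d .
\end{equation}
We may assume $q_B(p)<2$. For $C=B+\tau I$ with $\tau>0$, and for $\eta\in\R^m$, consider the Gaussian wave packet
\[
G_{C,\eta}(x)=\exp\Big(-\frac L2q_C(x-p)+\ii L\langle\eta,x-p\rangle\Big).
\]
Suppose that $q_C(p)+q_{C^{-1}}(\eta)\le2(1-\delta)$ for some $\delta\in(0,1)$. We claim that $G_{C,\eta}$ is exponentially close on $\bS^d$ to an element of $e^{Lq_A/2}\cP_L$.

Let $\psi_k(X)=\prod_j(2^{k_j}k_j!)^{-1/2}H_{k_j}(X_j)e^{-X_j^2/2}$ be the Hermite functions on $\R^m$. They satisfy $|\psi_k|\le1$ by~\cite{I}. Put $\zeta=\sqrt{L/2}\,(C^{1/2}p+\ii C^{-1/2}\eta)$, so that $\|\zeta\|^2\le(1-\delta)L$. The generating function of the Hermite polynomials shows that, up to a constant factor of modulus one,
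\[
G_{C,\eta}(x)=e^{-\|\zeta\|^2/2}\sum_k\frac{\zeta^k}{\sqrt{k!}}\,\psi_k\big(\sqrt L\,C^{1/2}x\big).
\]
On the sphere $q_C+q_A$ is constant, so the terms with $|k|\le L$ belong to $e^{Lq_A/2}\cP_L$. By the Cauchy--Schwarz inequality with weights $R^{|k|}$, where $R=1/(1-\delta)$, the remaining terms contribute at most
\[
e^{(R-1)\|\zeta\|^2/2}\Big(\sum_{|k|>L}R^{-|k|}\Big)^{1/2}=O\big(L^{d/2}e^{L(\delta+\log(1-\delta))/2}\big).
\]
This proves the claim, uniformly in $x$ and $\eta$.

Let $0\le\chi\le1$ be smooth and nonzero, with compact support in the interior of $K_A(p)$. By Lemma~\ref{lem:body} and a partition of unity, $\chi$ is a finite sum of smooth compactly supported functions $\chi_j$, such that (\ref{eq:adm}) holds on the support of $\chi_j$ with a single pair $(C_j,s_j)$. Define
\[
F(x)=\sum_j\int_{p^\perp}\chi_j(\xi)\,G_{C_j,\xi+s_jp}(x)\,d\xi=\sum_j\widehat\chi_j(L\bar x)\,G_{C_j,s_jp}(x),
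\]
where $\bar x$ is the projection of $x$ onto $p^\perp$ and $\widehat\chi(u)=\int\chi(\xi)e^{\ii\langle\xi,u\rangle}d\xi$. By the claim, $F$ is exponentially close to an element of $e^{Lq_A/2}\cP_L$. Also $F(p)=\int\chi$.

Outside a small fixed cap about $p$, the function $F$ is exponentially small. Inside the cap, put $\bar x=u/L$. The factors $G_{C_j,s_jp}(x)$ are bounded by $1$, and they tend to $1$ for fixed $u$, since $\langle p,x-p\rangle=-\|x-p\|^2/2$. Dominated convergence and Plancherel's theorem give
\[
L^d\int|F|^2d\sigma\longrightarrow\frac{(2\pi)^d}{|\bS^d|}\int\chi^2 .
\]
By (\ref{eq:christoffel}) and (\ref{eq:weyl}), the left side of (\ref{eq:liminf}) is at least $(\int\chi)^2/(\omega_d\int\chi^2)$. Letting $\chi$ increase to $1$ on the interior of $K_A(p)$ proves (\ref{eq:liminf}).
\end{proof}

The gradient of $(Ln)^{-1}\log\bE\exp(Ln\tr(AS_n))$ is $n^{-1}\int xx^T\rho_{L,A}\,d\sigma$. Integrating along segments and using Lemma~\ref{lem:conv}, we see that $\Lambda$ exists and is continuously differentiable, with
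\begin{equation}\label{eq:grad}
\nabla\Lambda(A)=\int xx^T\varrho_A\,d\sigma .
\end{equation}

\begin{lem}\label{lem:mom}
Let $A$ be diagonal with $a_1>a_j$ for $j\ge2$, and put $w_{ij}=\int x_i^2x_j^2\varrho_A\,d\sigma$.
\begin{itemize}
\item[(i)] For every $i$,
\begin{equation}\label{eq:ward}
g_i=\sum_j(a_i-a_j)w_{ij}.
\end{equation}
\item[(ii)] For distinct $i,j,k$, we have $w_{ij}-w_{ik}=(a_j-a_k)T_{ijk}$ with $T_{ijk}>0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $V_\ell$ be the space of homogeneous polynomials of degree $\ell$, restricted to $\bS^d$. Then $\cP_L=V_L\oplus V_{L-1}$. The summands have opposite parity, so they are orthogonal for the even weight $W=e^{Lq_A}$. Accordingly $\rho_{L,A}=\rho^{(L)}+\rho^{(L-1)}$, where $\rho^{(\ell)}$ is the one-point function of $W^{1/2}V_\ell$.

Let $M=\exp(\varepsilon(e_ie_i^T-I/m))$, so that $\det M=1$. The map $x\mapsto Mx/\|Mx\|$ of the sphere has Jacobian $\|Mx\|^{-m}$. Composition with $M$ acts on $V_\ell$ with determinant $1$. A change of variables therefore gives
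\[
D_{V_\ell}(W)=D_{V_\ell}\Big(W\big(Mx/\|Mx\|\big)\,\|Mx\|^{-2\ell-m}\Big).
\]
Differentiating the logarithm at $\varepsilon=0$, we get
\[
\int\Big(2L\,x_i^2\big(a_i-q_A(x)\big)-(2\ell+m)\big(x_i^2-\tfrac1m\big)\Big)\rho^{(\ell)}\,d\sigma=0 .
\]
Add these identities for $\ell=L$ and $\ell=L-1$, divide by $2Ln$, and let $L\to\infty$. Since $a_i-q_A(x)=\sum_j(a_i-a_j)x_j^2$, the result is (\ref{eq:ward}).

(ii) Let $R_\varepsilon$ be the rotations generated by $x_j\partial_k-x_k\partial_j$. Put $A_\varepsilon=R_\varepsilon AR_\varepsilon^T$ and $f=x_i^2x_jx_k$. Since $\varrho_{A_\varepsilon}(R_\varepsilon x)=\varrho_A(x)$, the left side of (\ref{eq:firstvar}) is $w_{ij}-w_{ik}$. Moreover $q_{\dot B}(x)=-2(a_j-a_k)x_jx_k$. So the stated identity holds with
\[
T_{ijk}=2\int x_i^2\big(x_j^2x_k^2-x_jv_j\,x_kv_k\big)\,d\nu .
\]
By (\ref{eq:orbit}), along an orbit the expression in parentheses equals
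\[
\mu_j\mu_k+\re\big((\mu_jc_k+\mu_kc_j)e^{2\ii\phi}\big)+\re\big(c_jc_ke^{4\ii\phi}\big).
\]
Averaging over $\phi$ gives
\[
T_{ijk}=\int\Big(\mu_j\big(\mu_i\mu_k+\re(c_i\bar c_k)\big)+\mu_k\big(\mu_i\mu_j+\re(c_i\bar c_j)\big)\Big)\,d\nu .
\]
The integrand is nonnegative because $|c_l|\le\mu_l$ for all $l$. It is in fact positive almost everywhere. Indeed, all $\mu_l$ are positive almost everywhere, and
\[
\mu_i\mu_k+\re(c_i\bar c_k)=\tfrac12(x_ix_k+v_iv_k)^2
\]
under $\nu_1$, and also under $\nu_2$ if $i,k\ge2$. In the remaining case we use that $|c_1|<\mu_1$ under $\nu_2$, since $x_1$ does not vanish on an orbit. As $\nu\ne0$, we get $T_{ijk}>0$.
\end{proof}

We now prove (\ref{eq:key}) with strict inequality. Let $A$ be as in Lemma~\ref{lem:reduce}, and put $\gamma_j=\sum_{i<j}(a_i-a_j)^2=\sum_i(b_j-b_i)_+^2$. All sums over $j$ below run over $j\ge2$. Since $A$ is traceless,
\[
ma_1=\sum_jb_j,\qquad m\sum_ia_i^2=\sum_j\gamma_j .
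\]
Lemma~\ref{lem:mom} gives
\[
g_1=\sum_jb_jw_{1j},\qquad \sum_ia_ig_i=\sum_{i<j}(a_i-a_j)^2w_{ij}<\sum_j\gamma_jw_{1j},
\]
where the term $(i,j)=(2,m)$ makes the inequality strict. The sequence $w_{1j}$ is nonincreasing in $j\ge2$. The sequence $\gamma_j/b_j$ is nondecreasing, because each function $b\mapsto(b-b_i)_+^2/b$ is. Chebyshev's sum inequality with weights $b_j$ yields
\[
\Big(\sum_j\gamma_jw_{1j}\Big)\Big(\sum_jb_j\Big)\le\Big(\sum_j\gamma_j\Big)\Big(\sum_jb_jw_{1j}\Big),
\]
and the strict form of (\ref{eq:key}) follows.

It remains to compute $\lambda$. Take $A=\theta e_1e_1^T$ with $\theta>0$, so that $B'=\theta I$. By (\ref{eq:grad}), Lemma~\ref{lem:var} and (\ref{eq:orbit}),
\begin{equation}\label{eq:second}
\lambda''(\theta)=\int x_1^2\big(\|v'\|^2-\|x'\|^2\big)\,d\nu=\int|c_1|^2\,d\nu ,
\end{equation}
because $\|v'\|^2-\|x'\|^2=2\re(c_1e^{2\ii\phi})$ along an orbit. Put $u=2|c_1|$ and $u_0=2-2/\theta$, and for $0\le u\le1$ let
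\[
G_1(u)=\big[(1-u)(1+\theta u/2)^2\big]^{\frac{d-1}2},\qquad G_2(u)=\big[1-\theta^2u^2/4\big]_+^{\frac{d-1}2}.
\]

For a uniform orthonormal pair, $u=x_1^2+v_1^2$ has density $\frac{d-1}2(1-u)^{(d-3)/2}$. We have $H=\theta(1-u/2)$, and $B_\perp$ has eigenvalues $\theta$ ($d-2$ times) and $\theta u$. So the image of $\frac2d\nu_1$ under $u$ is carried by $u>u_0$, where its density is
\[
\frac{d-1}2(1-u)^{\frac{d-3}2}\Big(1+\frac{\theta u}2\Big)^{d-2}\Big(1-\theta+\frac{3\theta u}2\Big)=-G_1'(u).
\]

Before the restriction in the definition of $\nu_2$, the Gram matrix of $x',v'$ is a $2\times2$ Wishart matrix with $d$ degrees of freedom, normalized to have trace $2/\theta$. Its eigenvalues are $(1\pm z)/\theta$, where $z$ has density $(d-1)z(1-z^2)^{(d-3)/2}$ on $[0,1]$. Here $u=2z/\theta$, and the restriction $(1+z)/\theta<1$ means $u<u_0$. So the image of $\frac2d\nu_2$ has density $-G_2'(u)$ on $u<u_0$.

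We have $G_1\ge G_2$ for $u\le u_0$ and $G_1\le G_2$ for $u\ge u_0$. Hence $\frac2d\nu(u>s)=\min(G_1(s),G_2(s))$ for $0\le s\le1$, and (\ref{eq:second}) becomes (\ref{eq:ld}). In particular $\lambda''>0$. Since $\varrho_A$ vanishes where $\theta(1-x_1^2)\ge2$, we have $\lambda'(\theta)\to1$ as $\theta\to\infty$. Lemma~\ref{lem:reduce} completes the proof.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:1}~(iii).}
For unit vectors, $\|xx^T-yy^T\|_\cF\le\sqrt2\,\|x-y\|$. Compare each term of $S_n$ with the average of $yy^T$ over its cell. The mean of these $n$ averages is $I/m$. Hence, for every realization,
\[
\frac{\FP}{n^2}-\frac1m=\Big\|S_n-\frac Im\Big\|_\cF^2\le2c^2n^{-2/d},
\]
and the assertion follows.\qed

\subsection{Proof of Theorem~\ref{thm:2}}

\noindent\textbf{Proof of Theorem~\ref{thm:2}~(i) and (ii).}
Part (i) is Lemma~\ref{lem:conv}. Part (ii) follows from (\ref{eq:grad}), $\Lambda(0)=0$ and the G\"artner--Ellis theorem.\qed

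\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:2}~(iii).}
We proved (\ref{eq:key}) with strict inequality. By Lemma~\ref{lem:reduce} and the large deviation upper bound, the conditional probability that $S_n$ lies outside a given neighbourhood of $\{\Sigma_p\mid p\in\bS^d\}$ tends to zero. This proves the assertion about eigenvalues.

For the second assertion we may assume that $f$ is a real polynomial, of degree $k$ say. Fix $\varepsilon>0$. Under reweighting by any positive continuous $W$, the operator in (\ref{eq:var}) annihilates $W^{1/2}\cP_{L-k}$. Therefore
\[
\operatorname{Var}\Big(\sum_if(x_i)\Big)\le\|f\|_\infty^2\,(\dim\cP_L-\dim\cP_{L-k})\le C_f\,n/L .
\]
Taking $W=e^{Lq_A+sf}$ with $s\in\R$ bounds the second derivative of the logarithmic moment generating function of $\sum_if(x_i)$ under $\bP_A$. Chernoff's bound and part (i) then give, for each $A$ and all large $L$,
\begin{equation}\label{eq:conc}
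\bP_A\Big(\Big|\frac1n\sum_if(x_i)-\int f\varrho_A\,d\sigma\Big|>\frac\varepsilon2\Big)\le2e^{-\kappa Ln},
\end{equation}
where $\kappa>0$ depends only on $d$, $f$ and $\varepsilon$.

The top eigenvalue of $\Sigma_p$ is simple. So we can choose $0<\delta<\kappa/\theta$ such that, for every $p\in\bS^d$, the inequality $\|S_n-\Sigma_p\|_\cF<\delta$ implies
\[
\Big|\int f\,(\varrho_{\theta ee^T}-\varrho_{\theta pp^T})\,d\sigma\Big|\le\frac\varepsilon2 .
\]
On this event, with $A=\theta pp^T$,
\[
\frac{d\bP}{d\bP_A}=\exp\Big(Ln\big(\lambda_d(\theta)-\tr(AS_n)+o(1)\big)\Big)\le\exp\big(-Ln(J-\theta\delta+o(1))\big).
\]
By (\ref{eq:conc}), the probability that this event occurs and the difference in Theorem~\ref{thm:2}~(iii) exceeds $\varepsilon$ in absolute value is at most $\exp(-Ln(J+\kappa-\theta\delta+o(1)))$. Finitely many such balls cover a neighbourhood of $\{\Sigma_p\mid p\in\bS^d\}$. Dividing by $\bP(\FP\ge tn^2)=\exp(-Ln(J+o(1)))$ finishes the proof.\qed

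\end{document}
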